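# Weakly Alignable MDPs: An Exact Formula for What Distribution Matching Can Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment method of Kim et al. (2020) rests on the fact that zero distribution matching loss certifies an MDP reduction. We ask how large the *optimal* loss can become when the expert's domain is changed and its behavior is kept. We give an exact formula for a class of self domains that contains the invertible linear systems. For a uniformly exploring demonstrator, the answer is the error of the best guess of the last action from the current state. In particular, the system $s'=\lambda s+a$ with $a\in\{0,\dots,k-1\}$ can be aligned at arbitrarily small loss with *every* strongly connected $k$-action expert if and only if $\lambda\le 1/k$. For self domains with $N$ states, the sharp rate of this effect is $\log k/\log N$. We also give domains in which the exact minimizer is unique and transfers perfectly, while near-minimizers perform at chance.

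## 1 Introduction

A learner can test a proposed correspondence with a teacher one step at a time: it makes a move and checks whether the teacher's body would have responded in the corresponding way. If almost every check succeeds, it is tempting to conclude that the two bodies share structure. But a learner that remembers its recent moves can pass the test by replaying them in an imagined copy of the teacher. It errs only when it has to restart the replay.

Kim et al. (2020) base Domain Adaptive Imitation Learning (DAIL) on such a test. Their algorithm, GAMA, learns state and action maps by matching distributions of transitions, and their Theorem 2 identifies exact solutions with MDP reductions. Training only makes the loss small, however, and their experiments include pairs that they informally call "weakly alignable". A small loss is evidence of shared structure only if the wrong expert would have produced a larger one.

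In this work we compute how much larger it can be. We fix the self domain and let the expert's domain vary among those that produce the same behavior. Our contributions are the following.

1. We give an *exact formula* for the worst-case optimal loss. For linear and other hyperfinite domains with ergodic demonstrations, it is zero precisely when the demonstrations are deterministic forward in time or backward in time.
2. We locate a *threshold* in linear domains. The loss can detect a wrong expert when the policy's entropy exceeds the rate at which the dynamics dissipate information. In one dimension, under a separation condition, this is also necessary.
3. We find the *sharp rate* for finite self domains, and show that near-minimizers can fail at zero-shot imitation even when the reduction is identifiable.

## 2 The Alignment Loss

A *demonstrated MDP*, or simply an MDP, is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,\pi,\mu)$. The state space $\mathcal S$ is Polish with a metric bounded by 1, and finite sets carry the discrete metric. All MDPs use the same set $\mathcal A$ of $k\ge2$ actions. The dynamics $P:\mathcal S\times\mathcal A\to\mathcal S$ are deterministic, $\pi$ is the demonstrator's policy, and $\mu$ is a stationary distribution under $\pi$. All maps are Borel. We omit rewards, since $\pi$ is optimal for the reward $\mathbb 1\{\pi(a|s)>0\}$.

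Write $\sigma$ for the law of a stationary transition $(s,a,s')$. We call $\mathcal M$ irreducible, or ergodic, when its demonstrated chain is. Kim et al. require irreducibility under every policy. On a finite deterministic domain that makes all actions act alike, because two permutations cannot differ at exactly one point, so we do not impose it.

Let $\mathcal M_x$ be the self MDP, with $T_a=P_x(\cdot,a)$, and let $\mathcal M_y$ be the expert. Given $f:\mathcal S_x\to\mathcal S_y$ and $g:\mathcal A\to\mathcal A$, draw $s\sim\mu_x$ and $b\sim\pi_y(\cdot|f(s))$, and set

$$
\mathcal L(f,g)=\mathbb E\,\mathrm{TV}\big(\pi_x(\cdot|s),\,g_*\pi_y(\cdot|f(s))\big)+W_1\big(\mathrm{Law}(f(s),b,f(T_{g(b)}s)),\,\sigma_y\big).\tag{1}
$$

Here $W_1$ is the Wasserstein distance, with the maximum metric on products. For finite experts it is total variation. Eq. 1 is the population form of the GAMA training loss, with an exact dynamics model and with TV and $W_1$ in place of the KL and adversarial terms. When the first term vanishes, the second compares their proxy and target distributions.

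We write $\mathcal M_x\ge_\phi\mathcal M_z$, and call $\phi$ a *reduction*, if $\phi_*\mu_x=\mu_z$ and almost surely

$$
\pi_x(\cdot|s)=\pi_z(\cdot|\phi(s)),\qquad \phi(s')=P_z(\phi(s),a).\tag{2}
$$

This is equivalent to $\mathcal L(\phi,\mathrm{id})=0$.

**Assumption 1.** Each $T_a$ is a bijection, and the self demonstrator almost surely never returns exactly to its initial state.

Bijectivity holds when a differential equation with complete flows is sampled in time. Assumption 1 is in force everywhere except Section 5.

## 3 Weakly Alignable MDPs

**Definition 1.** $\mathcal M_x$ is **weakly alignable** with $\mathcal M_y$ if $\inf_{f,g}\mathcal L(f,g)=0$.

An expert that behaves differently can be rejected from its actions alone. To isolate what the loss says about *domains*, we use experts that behave identically but have additional state.

**Definition 2.** A **cover** of $\mathcal M_z$ has states $\mathcal S_z\times\{1,\dots,n\}$, policy $\pi_z(\cdot|z)$, stationary law $\mu_z\otimes\mathrm{unif}$, and dynamics

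$$P_y((z,i),a)=(P_z(z,a),\,c(z,a)\,i),$$

where each $c(z,a)$ is a permutation. For $\mathcal M_x\ge\mathcal M_z$, the **detection gap** is

$$\Lambda=\sup_{\mathcal M_y\text{ a cover of }\mathcal M_z}\ \inf_{f,g}\ \mathcal L(f,g).$$

One may always take $\mathcal M_z=\mathcal M_x$. The expert is then the learner with an extra finite degree of freedom. If $\pi_x$ is uniform, one may also take $\mathcal M_z$ to have one state, and the covers are then all finite automata with invertible actions. Our theorems hold for every choice of $\mathcal M_z$.

Let $q(a|s')$ be the conditional law of the action given the *next* state under $\sigma_x$. Define the forward and backward guessing errors

$$e_+(s)=1-\max_a\pi_x(a|s),\qquad e_-(s)=1-\max_a q(a|s),$$

and let $\bar e_\pm$ be their means under $\mu_x$.

**Theorem 1.** *We have $\Lambda\le\min(\bar e_-,\bar e_+)$. Moreover, suppose that $\bar e_-=0$, and let $\mathcal M_y$ be any finite irreducible MDP. Then $\inf_f\mathcal L(f,\mathrm{id})=0$ if and only if $\mathcal M_x$ and $\mathcal M_y$ reduce to a common finite MDP.*

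In words, when the state reveals the last action, a vanishing loss certifies only a common quotient. That quotient may be a single point.

To compute $\Lambda$, view the pair $(u,a)$ as an edge from $u$ to $v=T_au$. Let $m$ be the law of the edge $(s,a)$ under $\sigma_x$. An edge is *demonstrated* if $\pi_x(a|u)>0$ and $q(a|v)>0$.

**Definition 3.** Consider a walk from $s$ along demonstrated edges, traversed in either direction. Give $s$ mass 1. Assign masses along the walk so that each traversed edge satisfies

$$\mathrm{mass}(u)\,\pi_x(a|u)=\mathrm{mass}(v)\,q(a|v),$$

and call this common value its flow. The **cluster** $C_t(s)$ consists of $s$ and all states reached by walks whose flows all exceed $t$.

A *finite relation* is a Borel equivalence relation with finite classes. An edge is *internal* to it if its endpoints are equivalent.

**Definition 4.** $\mathcal M_x$ is **hyperfinite** if there are finite relations $E_1\subseteq E_2\subseteq\cdots$ such that $m$-almost every edge is internal to some $E_j$.

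This holds for every policy whenever the maps $T_a$ generate an amenable group (Fact 1 in the Appendix). Solvable groups are amenable, so linear systems and planar rigid motions are included.

**Theorem 2.** *If $\mathcal M_x$ is hyperfinite, then, with $1/\infty=0$,*

$$
\Lambda=\mathbb E_{s\sim\mu_x}\int_0^1\frac{dt}{|C_t(s)|}.\tag{3}
$$

*In particular:*

*(a) If $\pi_x$ is uniform, then $\Lambda=\bar e_-$.*

*(b) If $\mathcal M_x$ is ergodic, then $\Lambda=0$ if and only if $\bar e_-=0$ or $\bar e_+=0$.*

Uniform exploration makes every action optimal, so it is the task on which a reduction must preserve the most transitions. Part (a) says that, on this task, the ability of the loss to reject a wrong domain equals the probability that the learner has forgotten its last action. The lower bound allows every Borel $f$ and every $g$, injective or not.

The proof shows that transitions forming a forest can be matched to any cover, while a cover without short cycles allows essentially nothing more. The right side of Eq. 3 is the probability left outside the heaviest forest.

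Hyperfiniteness cannot be dropped. Let the actions be the generators of a free group $\mathbb F$, acting on the first factor of $\widehat{\mathbb F}\times[0,1]$, where $\widehat{\mathbb F}$ is the profinite completion. Use the uniform policy and Haar times Lebesgue measure. Then $\bar e_-=1-1/k$, yet $(\gamma,u)\mapsto\gamma\cdot\lceil nu\rceil$ is a reduction onto any $n$-state cover of a point.

## 4 Alignment in Linear Domains

Let $T_as=Fs+u_a$ on $\mathbb R^d$, where $F$ is invertible with eigenvalues $\lambda_1,\dots,\lambda_d$. Define the *dissipation rate*

$$D=\sum_i\max\{0,\ \log(1/|\lambda_i|)\}.$$

When $d=1$ and $F=\lambda$, the system has *exponential separation* if, for some $c>0$ and all $n$, the sums $\sum_{j<n}\lambda^ju_{a_j}$ of distinct action words differ by at least $c^n$. By the rational root theorem, this holds for inputs $\{0,1\}$ and every rational $\lambda\in(0,1)$.

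**Theorem 3.** *Let $\mathcal M_x$ be linear and ergodic, with finite second moment and policy entropy $H(a|s)>0$.*

*(a) If $H(a|s)>D$, then $\Lambda>0$.*

*(b) If $d=1$, $0<|\lambda|<1$ and exponential separation holds, then $\Lambda>0$ if and only if $H(a|s)>D$.*

Intuitively, contraction frees $D$ nats of the state per step, and the actions are written into the freed space. The loss becomes informative once they no longer fit.

## 5 Alignment in Finite Domains

The effect does not require infinite precision. Give all MDPs the uniform policy. Let $\Lambda(N,n)$ be the minimum, over self MDPs with at most $N$ states, of the largest optimal loss against an irreducible expert with at most $n$ states.

**Theorem 4.** *Fix $k$. If $N\to\infty$, $n/\log N\to\infty$ and $\log n=o(\log N)$, then*

$$\Lambda(N,n)=(1+o(1))\,\frac{\log k}{\log N}.$$

Thus, throughout this range of expert sizes, the cost of passing the test at level $\varepsilon$ against all experts is the memory needed to store about $1/\varepsilon$ actions.

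**Related Works:** Theorem 2 of Kim et al. (2020) concerns exactly zero loss. Approximate homomorphisms (Ravindran & Barto, 2004; Gelada et al., 2019; Cifuentes, 2026) are known to preserve values or discounted behavior. Unlike these works, we hold behavior fixed and ask what else the loss detects. Permutation covers appear as a model of partial observability in Zhang et al. (2026).

The closest earlier results are the triviality arguments of Putnam (1988) and Chalmers (1996), from which the replay idea comes, and the theorem of Sutter et al. (2025) that unrestricted maps align input-injective networks with arbitrary algorithms. These give sufficient conditions for an alignment test to be vacuous. We treat stationary systems, which have no initial time from which to replay. We also prove the converse and determine the exact loss when the test is not vacuous.

Our tools come from ergodic theory. Definition 1 is a relative of weak containment (Burton & Kechris, 2016), and labeling finite pieces is the classical Rokhlin argument. When every $T_a$ preserves $\mu_x$, Theorem 2(a) gives $1-1/k$, which reflects the fact that amenable actions have cost one (Ornstein & Weiss, 1980; Levitt, 1995). Inverse cluster sizes are used to count spanning forests by Avram & Bertsimas (1992) and Lovász (2023). Chen et al. (2022) study maximal forests with Radon–Nikodym weights. The entropy inequality behind Theorem 3(a) is of a type familiar in control (Touchette & Lloyd, 2000), and part (b) rests on Feng & Hu (2009) and Jordan & Rapaport (2021). The hard experts in Theorem 4 compute fingerprints in the manner of Karp & Rabin (1987).

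## 6 Examples

We consider two questions: (1) what is the detection gap of a simple system, and (2) can spurious alignments harm zero-shot imitation?

### 6.1 The Leaky Integrator

Let $s'=\lambda s+a$, with $0<\lambda<1$ and $a$ uniform on $\{0,\dots,k-1\}$.

**Proposition 1.** *The integrator is weakly alignable with every finite irreducible expert with uniform policy if and only if $\lambda\le1/k$. For no $\lambda$ does it reduce to such an expert that has invertible actions and more than one state. For $k=2$ and $\lambda=1/\sqrt2$, the detection gap is $\sqrt2/8$.*

### 6.2 DAIL Performance

Let the expert have states $\{1,\dots,n\}$ with $n\ge3$. Action 0 adds one modulo $n$, and action 1 swaps states 1 and 2. The self state is $(y,r)$, where $y$ is an exact copy of the expert and $r'=r/3+a$ is a register that does not affect $y$.

The alignment task is uniform exploration. Its stationary law, with $y$ uniform and independent of $r$, is also the initial distribution. The target task is to reach $y=n$ and stay there. The expert solves it by playing 1 at $n$ and 0 elsewhere.

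**Proposition 2.** *Every pair $(f,g)$ with zero loss has $g=\mathrm{id}$ and $f(y,r)=y$ almost surely. Its adapted policy is at the goal from time $n-1$ onward. Yet for every $\varepsilon>0$ there is a pair with loss at most $\varepsilon$ whose adapted policy is at the goal with probability exactly $1/n$ at every time.*

## 7 Discussion and future work

For hyperfinite domains, we have determined the largest loss that a wrong domain with the right behavior can force. Under uniform exploration it is the Bayes error of a classification problem on the learner's own demonstrations. This gives a practical check, and by Theorem 1 the check is valid for nonlinear domains as well. If a classifier recovers the last action from the state with error $e$, then the optimal loss is at most $e$ against every cover.

Our results concern population losses and finite action sets. They show that spurious near-minimizers exist, and do not show that gradient descent finds them. We leave open the value of $\Lambda$ without hyperfiniteness and the sharp threshold for linear systems in higher dimensions.

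## References

- Avram, F. and Bertsimas, D. The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach. *Ann. Appl. Probab.*, 1992.
- Burton, P. and Kechris, A. Weak containment of measure preserving group actions. arXiv:1611.07921, 2016.
- Chalmers, D. Does a rock implement every finite-state automaton? *Synthese*, 1996.
- Chen, R., Terlov, G., and Tserunyan, A. Nonamenable subforests of multi-ended quasi-pmp graphs. arXiv:2211.07908, 2022.
- Cifuentes, S. Approximate homomorphisms and convergent representations in transducers. arXiv:2608.20428, 2026.
- Dougherty, R., Jackson, S., and Kechris, A. The structure of hyperfinite Borel equivalence relations. *Trans. AMS*, 1994.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
- Feng, D.-J. and Hu, H. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009.
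- Gelada, C., Kumar, S., Buckman, J., Nachum, O., and Bellemare, M. DeepMDP: learning continuous latent space models for representation learning. *ICML*, 2019.
- Jordan, T. and Rapaport, A. Dimension of ergodic measures projected onto self-similar sets with overlaps. *Proc. London Math. Soc.*, 2021.
- Karp, R. and Rabin, M. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.
- Kechris, A. and Miller, B. *Topics in Orbit Equivalence*. Springer, 2004.
- Kim, K., Gu, Y., Song, J., Zhao, S., and Ermon, S. Domain adaptive imitation learning. *ICML*, 2020. arXiv:1910.00105.
- Levitt, G. On the cost of generating an equivalence relation. *Ergodic Theory Dynam. Systems*, 1995.
- Lovász, L. The matroid of a graphing. arXiv:2311.03868, 2023.
- Ornstein, D. and Weiss, B. Ergodic theory of amenable group actions I: the Rohlin lemma. *Bull. AMS*, 1980.
- Putnam, H. *Representation and Reality*. MIT Press, 1988.
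- Ravindran, B. and Barto, A. Approximate homomorphisms: a framework for non-exact minimization in Markov decision processes. *KBCS*, 2004.
- Sutter, D., Minder, J., Hofmann, T., and Pimentel, T. The non-linear representation dilemma: is causal abstraction enough for mechanistic interpretability? arXiv:2507.08802, 2025.
- Touchette, H. and Lloyd, S. Information-theoretic limits of control. *Phys. Rev. Lett.*, 2000.
- Zhang, Z., Chen, Y., Imani, M., and Lan, T. Minimal Markovization via stable quotients in holonomy-cover decision processes. arXiv:2607.27132, 2026.

---

# Supplementary Materials

## A Proofs

We write $\mathcal S,\pi,\mu$ for $\mathcal S_x,\pi_x,\mu_x$, and $(s_j,a_j)_{j\in\mathbb Z}$ for the stationary demonstration. A *forest* is a Borel set of edges with no undirected cycle. Loops and parallel edges count as cycles. Choices within finite sets are made by a fixed Borel linear order, so they are measurable.

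We use four published results.

**Fact 1** (Ornstein & Weiss, 1980; see Kechris & Miller, 2004). If a countable amenable group acts by Borel bijections on a standard probability space, then off a null set its orbit relation is an increasing union of finite relations. The measure need not be invariant.

**Fact 2** (Dougherty et al., 1994). If $U:\mathcal S\to\mathcal S$ is Borel and countable-to-one, the relation "$U^iu=U^jv$ for some $i,j\ge0$" is an increasing union of finite relations.

**Fact 3** (Lyapunov's theorem; see Dvoretzky et al., 1951). Given finitely many finite nonatomic measures and $n\ge1$, there is a measurable partition into $n$ sets that divides each measure equally.

**Fact 4** (Feng & Hu, 2009, Theorem 2.8; Jordan & Rapaport, 2021, Theorem 1.1). Let $(a_j)$ be stationary and ergodic with entropy rate $h_0$. Let $0<|\lambda|<1$, $D=\log(1/|\lambda|)$ and $s_j=\sum_{i\ge0}\lambda^iu_{a_{j-1-i}}$. The law of $s_0$ has dimension $(H(a_0|s_0)-H(a_0|s_1))/D$. Under exponential separation, this dimension equals $\min(1,h_0/D)$.

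### A.1 Proof of Theorem 1

**Lemma 1.** *The measure $\mu$ is nonatomic, and almost no state lies on a directed cycle of demonstrated edges. Given an $m$-null set of demonstrated edges, almost no state is connected to it by demonstrated edges.*

*Proof.* An atom would be revisited, by Poincaré recurrence. From a state on a demonstrated directed cycle, the demonstrator follows that cycle with positive probability. The first two claims therefore follow from Assumption 1.

By stationarity, every Borel set $H$ of edges satisfies

$$
m(H)=\int\sum_a\pi(a|u)\mathbb 1_H(u,a)\,d\mu(u)=\int\sum_a q(a|v)\mathbb 1_H(T_a^{-1}v,a)\,d\mu(v).\tag{4}
$$

So a null set of demonstrated edges has a null set of endpoints, and the edges meeting a null set of states are null. Iterating proves the last claim. ∎

**Lemma 2.** *If $H$ is a forest internal to a finite relation, then $\Lambda\le1-m(H)$.*

*Proof.* Let $\mathcal M_x\ge_\phi\mathcal M_z$, and fix a cover with permutations $c$. Every tree of $H$, including each isolated state, is finite. Let $o(s)$ be the least state of the tree containing $s$. Since $H$ has no cycles, there are unique permutations $\Pi(s)$ with $\Pi(o(s))=\mathrm{id}$ and

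$$\Pi(T_as)=c(\phi(s),a)\,\Pi(s)\qquad\text{for }(s,a)\in H.$$

For any $\zeta:\mathcal S\to\{1,\dots,n\}$, put $\xi(s)=\Pi(s)\zeta(o(s))$ and $f=(\phi,\xi)$. The first term of $\mathcal L(f,\mathrm{id})$ vanishes, and $f(s')=P_y(f(s),a)$ almost surely on $H$.

We now choose $\zeta$ so that the marginals match. Partition $\mathcal S_z$ into finitely many cells of diameter at most $\delta$ and one further cell of measure at most $\delta$. Let $V$ record the cells of $\phi(s)$ and $\phi(s')$, together with $a$, $c(\phi(s),a)$ and $\Pi(s)$. It takes finitely many values. Each measure $\Pr(V=v,\ o(s)\in\cdot\,)$ is nonatomic, because $\mu$ is nonatomic and $o$ is finite-to-one. By Fact 3, we can make $\zeta(o(s))$ uniform and independent of $V$. Then $\xi(s)$ is also uniform and independent of $V$.

The law $\sigma_y$ is obtained from that of $(f(s),a,P_y(f(s),a))$ by replacing $\xi(s)$ with an independent uniform index. Couple the two experiments so that $V$ and the index agree. The two triples are then within distance $\delta$, except with probability at most $2\delta$. Hence $\mathcal L(f,\mathrm{id})\le1-m(H)+3\delta$. ∎

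*Proof of Theorem 1.* Let $\hat a(v)$ maximize $q(\cdot|v)$, and put $U(v)=T_{\hat a(v)}^{-1}v$. This map is at most $k$-to-one. Let $H_-$ consist of the demonstrated edges $(U(v),\hat a(v))$ that lie on no demonstrated directed cycle. By Eq. 4 and Lemma 1, $m(H_-)=1-\bar e_-$.

Each state has at most one incoming edge in $H_-$, so any cycle in $H_-$ would be directed. Thus $H_-$ is a forest. By Fact 2, it is an increasing union of forests $H_j$ that are internal to finite relations. Lemma 2 gives $\Lambda\le\bar e_-$. The same argument, applied to the most likely outgoing edge of each state, gives $\Lambda\le\bar e_+$.

Now let $\bar e_-=0$, so that $m(H_j)\to1$.

($\Leftarrow$) Let $\mathcal M_x\ge_\phi\mathcal M_z$ and $\mathcal M_y\ge_\kappa\mathcal M_z$. Each tree of $H_j$ has a unique source $o$, and its edges point away from $o$. Choose $f(o)\in\kappa^{-1}(\phi(o))$ and extend $f$ along the tree using $P_y$. By Lemma 1, for almost every $s$ this is possible and Eq. 2 holds on the whole tree of $s$. Induction along the tree gives $\kappa\circ f=\phi$ almost surely, so the first term of the loss vanishes.

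Also $f(s')=P_y(f(s),a)$ except with probability $\delta_j=1-m(H_j)$. Hence the law $\nu_j$ of $f(s)$ moves by at most $\delta_j$ under one step of the expert's chain. Every limit point of $\nu_j$ is therefore stationary, and $\nu_j\to\mu_y$ by irreducibility. Thus

$$\mathcal L(f,\mathrm{id})\le\delta_j+\mathrm{TV}(\nu_j,\mu_y)\to0.$$

($\Rightarrow$) For a state of either MDP, let $B_j$ be the law of the next $j$ actions, and $B$ the law of all future actions. Suppose that $\mathcal L(f,\mathrm{id})\le\varepsilon$. Then $\Pr(f(s')\ne P_y(f(s),a))\le\varepsilon$. Let $\Delta_j=\mathbb E\,\mathrm{TV}(B_j(s),B_j(f(s)))$. Conditioning on the first action and using stationarity gives $\Delta_j\le2\varepsilon+\Delta_{j-1}$, so $\Delta_j\le2j\varepsilon$.

Since $\varepsilon$ is arbitrary, $B_j(s)$ lies almost surely in the finite set $\{B_j(y):y\in\mathcal S_y\}$, for every $j$. Some $y$ serves for infinitely many $j$, and then $B(s)=B(y)$.

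Let $\mathcal M_z$ have the laws $B(y)$ as its states. Its policy is the first marginal, its dynamics condition on the first action, and $\mu_z=B_*\mu_y$. Transitions under actions of probability zero are arbitrary. The map $B$ satisfies Eq. 2 on both $\mathcal M_x$ and $\mathcal M_y$. Finally, $B_*\mu_x$ is stationary for the irreducible MDP $\mathcal M_z$, so it equals $\mu_z$. ∎

### A.2 Proof of Theorem 2

Let $\beta$ denote the right side of Eq. 3. For a finite relation $E$, define $C_t^E$ and $\beta_E$ in the same way using internal edges only. Then $\beta_E\ge\beta$.

**Lemma 3.** *The maximum of $m(H)$ over forests internal to $E$ is $1-\beta_E$.*

*Proof.* Let $K$ be the class of $s\sim\mu$, and let $w(u)$ be the conditional probability of $u$ given its class. The two expressions in Eq. 4 give, for every Borel set $H$ of internal edges,

$$
m(H)=\mathbb E\sum_{(u,a)\in H,\ u\in K}w(u)\pi(a|u)=\mathbb E\sum_{(u,a)\in H,\ u\in K}w(T_au)\,q(a|T_au).
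$$

Since $H$ is arbitrary, the two summands agree on all internal edges of almost every class. Call their common value the weight of the edge. If $w(u)>0$, an internal walk from $u$ gives mass $w(v)/w(u)$ to each state $v$ that it visits. So $C_t^E(u)$ is the component of $u$ formed by the internal edges of weight greater than $t\,w(u)$.

Let $K_\tau(u)$ be the component of $u$ formed by the internal edges of weight greater than $\tau$. A forest in $K$ has at most $\sum_{u\in K}(1-1/|K_\tau(u)|)$ such edges, since this sum is the number of states minus the number of components. Kruskal's greedy forest attains the bound for all $\tau$ at once. No edge at $u$ weighs more than $w(u)$, so the maximum weight of a forest is

$$
\sum_{u\in K}\int_0^{w(u)}\Big(1-\frac1{|K_\tau(u)|}\Big)d\tau=\sum_{u\in K}w(u)\int_0^1\Big(1-\frac1{|C_t^E(u)|}\Big)dt.
$$

Taking expectations proves the lemma. ∎

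**Lemma 4.** *For every $\ell$, there is a cover with the following property. For all $f$ and $g$, some Borel set of edges of measure at least $1-\mathcal L(f,g)$ has no cycle of length at most $\ell$.*

*Proof.* Free groups are residually finite. Hence there is a finite group $\Gamma$ with generators $(\gamma_b)_{b\in\mathcal A}$ in which no nonempty reduced word of length at most $\ell$ is trivial. Use the cover with index set $\Gamma$ and $c(z,b)\,i=\gamma_bi$. Let $\xi$ be the index coordinate of $f$. Call an edge $(u,a)$ *good* if it has a witness $b\in g^{-1}(a)$ with $\xi(T_au)=\gamma_b\xi(u)$.

On expert transitions, the function $\mathbb 1\{i'\ne\gamma_bi\}$ is 1-Lipschitz and vanishes $\sigma_y$-almost surely. So, with $s,b$ drawn as in Eq. 1, the probability that $(s,g(b))$ is not good is at most the second term of the loss. Replacing $g(b)$ by an action drawn from $\pi(\cdot|s)$ costs at most the first term. The good edges therefore have measure at least $1-\mathcal L(f,g)$.

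Given a cycle of good edges, choose a witness for each edge. Going around the cycle gives a word in the letters $\gamma_b^{\pm1}$ that is trivial in $\Gamma$. Suppose two consecutive letters cancelled. Their edges would have the same action $g(b)$, and either the same tail or the same head. Since $T_{g(b)}$ is injective, they would be the same edge. The word is therefore reduced, and its length exceeds $\ell$. ∎

*Proof of Theorem 2.* Let $E_j$ be as in Definition 4. By Lemma 1, for almost every $s$, each finite walk from $s$ is internal to $E_j$ for all large $j$. Thus $C_t^{E_j}(s)\uparrow C_t(s)$ and $\beta_{E_j}\downarrow\beta$. Lemmas 2 and 3 give $\Lambda\le\beta$.

For the reverse inequality, fix $\delta>0$. Choose $E=E_j$ so that the non-internal edges have measure at most $\delta$. Then choose $\ell$ so that the classes with more than $\ell$ states have total measure at most $\delta$. Take the cover of Lemma 4. For any $f$ and $g$, the good edges inside classes of size at most $\ell$ form a forest. By Lemma 3,

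$$1-\mathcal L(f,g)-2\delta\le1-\beta_E\le1-\beta.$$

The cover does not depend on $f$ or $g$, so $\Lambda\ge\beta-2\delta$. This proves Eq. 3.

• Part (a). The first edge of a walk from $s$ has flow $\pi(a|s)$ or $q(a|s)$ for some $a$. For a uniform policy, $\pi(a|s)=1/k\le\max_bq(b|s)$. Hence $C_t(s)=\{s\}$ for $t\ge1-e_-(s)$, and $\beta\ge\bar e_-$. Theorem 1 gives the opposite inequality.

• Part (b). One direction is Theorem 1. For the other, suppose that both $\bar e_-$ and $\bar e_+$ are positive. By ergodicity, there is a least $n\ge0$ for which the event $\{e_-(s_0)>0,\ e_+(s_n)>0\}$ has positive probability. By minimality and stationarity, almost surely on this event, $e_+(s_i)=0$ for $0\le i<n$ and $e_-(s_i)=0$ for $0<i\le n$.

The edges of the path $s_0,\dots,s_n$ then have $\pi=q=1$, so all its states have mass 1. Every other demonstrated edge meeting the path enters $s_0$ or leaves $s_n$. The first such edge on any walk from $s_0$ has flow at most

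$$t_0=1-\min(e_-(s_0),e_+(s_n))<1.$$

Thus $|C_t(s_0)|\le n+1$ for $t\ge t_0$, and $\beta>0$. ∎

### A.3 Proof of Theorem 3

The linear parts of the group generated by the $T_a$ form a cyclic group, and the kernel consists of translations. The group is therefore solvable, and Theorem 2(b) applies. Since $H(a|s)>0$, we have $\bar e_+>0$. It follows that $\Lambda>0$ if and only if $H(a|s')>0$.

• Part (a). Let $\rho_i$ be the singular values of $F$. Let $M$ be obtained from $(FF^\top)^{1/2}$ by raising every eigenvalue below 1 to 1. Let $Z\sim\mathcal N(0,\tau^2I)$ be independent of $(s,a,s')$. Write $h$ for differential entropy, which is finite below by the moment assumption.

In law, $MZ$ is obtained from either $FZ$ or $Z$ by adding independent noise. The first observation gives $h(s+FZ)\le h(s+MZ)$. The second gives $I(s;s+MZ)\le I(s;s+Z)$. Together with stationarity, these yield

$$h(s'+FZ)=h(s+FZ)\le h(s+Z)+\log\det M.$$

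On the other hand, $s'+FZ=F(s+Z)+u_a$, so

$$h(s'+FZ)=I(a;s'+FZ)+h(s+Z)-I(a;s+Z)+\log|\det F|.$$

Since $I(a;s+Z)\le I(a;s)$, we obtain

$$I(a;s'+FZ)\le I(a;s)+\sum_i\max\{0,\log(1/\rho_i)\}.$$

Let $\tau\to0$. By lower semicontinuity of mutual information, the same bound holds for $I(a;s')$. A linear change of coordinates leaves $I(a;s)$ and $I(a;s')$ unchanged, and a rescaled real Jordan form makes the $\rho_i$ arbitrarily close to the $|\lambda_i|$. Hence $H(a|s')\ge H(a|s)-D>0$.

• Part (b). By stationarity, $\lambda^js_{-j}\to0$ in probability, so $s_0=\sum_{i\ge0}\lambda^iu_{a_{-1-i}}$ almost surely. The past actions thus determine $s_0$, and $a_0$ is independent of them given $s_0$. The entropy rate of the actions is therefore $H(a|s)$. Equating the two dimensions in Fact 4 gives

$$H(a|s')=\max\{0,\ H(a|s)-D\}.\qquad∎$$

### A.4 Proof of Theorem 4

• Upper bound. Let $J=n\ell^2$. The self states are pairs $(j,w)$, where $j\in\mathbb Z_J$ and $w$ is an action word of length less than $\ell$. Each action is appended to $w$, except when $|w|=\ell-1$, in which case the next state is $(j+1,\varnothing)$. In stationarity, $j$ is uniform and independent of $w$, the length $|w|$ is uniform, and $w$ is uniform given its length.

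Given an expert, choose $\zeta:\mathbb Z_J\to\mathcal S_y$ so that the law of $\zeta(j)$ is within $n/J$ of $\mu_y$. Let $f(j,w)$ be the state reached by playing $w$ from $\zeta(j)$. The law of $f(s)$ is also within $n/J$ of $\mu_y$, and only resets can violate the expert's dynamics. Hence

$$\mathcal L(f,\mathrm{id})\le1/\ell+1/\ell^2.$$

There are at most $n\ell^2k^\ell$ states, so we may take $\ell=(1-o(1))\log_kN$.

• Lower bound. Fix a self MDP with at most $N$ states, and a prime $p\in[n/2,n]$. For large $N$ we have $p>k$, and we identify the actions with $0,\dots,k-1\in\mathbb F_p$. For each $t\in\mathbb F_p^\times$, consider the expert $y'=ty+b$ on $\mathbb F_p$. Its actions are permutations generating a group that contains translation by 1, so it is irreducible.

Suppose that each of these experts admits $(f_t,g_t)$ with loss at most $\varepsilon<1/k$. The first term of the loss forces $g_t$ to be bijective. At least $(p-1)/k!$ values of $t$ share the same $g_t$. Relabel the self actions so that this map is the identity, and draw $t$ uniformly from these values.

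For a word $w=(a_0,\dots,a_{\ell-1})$, put $w(t)=\sum_ia_it^{\ell-1-i}$. A union bound over $\ell$ stationary transitions gives

$$\Pr\big(f_t(s_\ell)=t^\ell f_t(s_0)+w(t)\big)\ge1-\ell\varepsilon.\tag{5}$$

Fix $s_0$. Let $\mathcal W_v$ be the set of words leading from $s_0$ to $v$, and let $X_v(t)$ count those that satisfy the equality in Eq. 5. Two counted words have the same value $w(t)$. Distinct words give distinct polynomials of degree less than $\ell$, so they agree at $t$ with probability at most $\eta=\ell\,k!/(p-1)$. Therefore

$$\mathbb E_tX_v^2\le|\mathcal W_v|+\eta|\mathcal W_v|^2,\qquad \mathbb E_tX_v\le|\mathcal W_v|^{1/2}+\eta^{1/2}|\mathcal W_v|.$$

Sum over the at most $N$ states $v$, apply Cauchy–Schwarz, divide by $k^\ell$, and average over $s_0$. This gives

$$1-\ell\varepsilon\le(N/k^\ell)^{1/2}+\eta^{1/2}.$$

For $\ell=\lceil\log_kN+\sqrt{\log N}\rceil$, the right side tends to zero. Hence $\varepsilon\ge(1-o(1))/\log_kN$. ∎

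### A.5 Proofs of Propositions 1 and 2

**Lemma 5.** *In the leaky integrator, let $\Phi$ take values in a finite set and satisfy $\Phi(s')=c_a\Phi(s)$ almost surely, where the $c_a$ are permutations. Then $\Phi$ is almost surely constant.*

*Proof.* The law $\nu$ of $\Phi(s)$ is the average of the vectors $c_a\nu$, all of which have the same Euclidean norm as $\nu$. By strict convexity, $c_a\nu=\nu$ for every $a$. Now $\Phi(s_{-j})$ is independent of the next $j$ actions, so $\Phi(s_0)$ has law $\nu$ conditionally on those actions. This holds for every $j$. Hence $\Phi(s_0)$ is independent of the sequence of past actions, which also determines it. ∎

*Proof of Proposition 1.* We first check Assumption 1. If $\mu$ had atoms, stationarity would force every expanding map $T_a^{-1}$ to preserve the finite set of heaviest atoms. That set would be a common fixed point of the $T_a$, and there is none. Each nonempty composition of the $T_a$ has only one fixed point, so the demonstrator almost surely never returns.

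The state lies in $I=[0,(k-1)/(1-\lambda)]$. If $\lambda\le1/k$, the intervals $\lambda I+a$ meet only at endpoints, so $\bar e_-=0$. Theorem 1 applies, with a single point as the common reduction. If $\lambda>1/k$, then $H(a|s)=\log k>D$. The chain is ergodic because it is a factor of independent actions, so Theorem 3(a) gives $\Lambda>0$. Over a single point, the covers of Lemma 4 are irreducible, which gives the required expert. The second claim is Lemma 5.

Finally, let $k=2$ and $\lambda=1/\sqrt2$. Separating even and odd times writes $s$ as a sum of independent uniform variables on $[0,2]$ and $[0,\sqrt2]$. Its density is symmetric and unimodal. The best guess of $a$ therefore thresholds $s'$ at the midpoint $1+1/\sqrt2$, and its error is

$$\Pr(s>1+\sqrt2)=\Pr(s<1)=\frac{1/2}{2\sqrt2}=\frac{\sqrt2}8.$$

Theorem 2(a) completes the proof. ∎

*Proof of Proposition 2.* Let $c_0,c_1$ be the expert's two permutations. Zero loss forces $g$ to be bijective. It also forces the map $\Phi(r)=f(\cdot,r)$ to satisfy

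$$\Phi(r')=c_{g^{-1}(a)}\circ\Phi(r)\circ c_a^{-1}$$

almost surely. For each $a$, this update permutes the finite set of self-maps of $\{1,\dots,n\}$. By Lemma 5, $\Phi$ is constant, and $\Phi c_a=c_{g^{-1}(a)}\Phi$.

The image of $\Phi$ is invariant under $c_0$, so $\Phi$ is a bijection. An $n$-cycle is not conjugate to a transposition, so $g=\mathrm{id}$. Then $\Phi$ commutes with generators of the symmetric group, and $\Phi=\mathrm{id}$.

Under any policy, the law of the state at time $j$ has density at most $2^j$ with respect to $\mu$. So $f(y,r)=y$ also holds almost surely along the adapted trajectory, which reaches the goal within $n-1$ steps and stays there.

For the second claim, Proposition 1 with $\lambda=1/3$ gives a map $f_0$ of the register alone with $\mathcal L(f_0,\mathrm{id})\le\varepsilon$. The map $f(y,r)=f_0(r)$ has the same loss. The actions of its adapted policy depend only on $r_0$, so they are independent of the uniform initial state $y_0$. They act by permutations, so $y_j$ is uniform for every $j$. ∎
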